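# Chapter 1

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for the Periodic Forward-Backward Solver with Constant Stepsize

Let $f\in\Gamma_0(\mathbb R^p)$, let $\boldsymbol y\in\mathbb R^q$, and let $\boldsymbol H\in\mathbb R^{q\times p}$ be nonzero. Algorithm 1 addresses the problem

$$\underset{\boldsymbol x\in\mathbb R^p}{\text{minimize}}\ \ f(\boldsymbol x)+\frac12\|\boldsymbol H\boldsymbol x-\boldsymbol y\|^2 \tag{1.1}$$

by taking $m\ge1$ forward-backward steps of size $\gamma>0$ between two relaxations. We give a short, self-contained proof of the main theorem on this algorithm, [PFBS, Theorem 1.3.6], including the limiting step $\gamma=2/\|\boldsymbol H\|^2$ for even $m$. The idea is that, for $\gamma\le 2/\|\boldsymbol H\|^2$, two consecutive steps can be regrouped into two firmly nonexpansive operators.

> **Algorithm 1:** $m$-periodic forward-backward algorithm with constant stepsize
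>
> **Initialization:** Choose $\boldsymbol x_1\in\mathbb R^p$.
> **for** $n=1,2,\dots$ **do**
> &emsp; $\boldsymbol x_{0,n}=\boldsymbol x_n$;
> &emsp; **for** $i=1,\dots,m$ **do**
> &emsp;&emsp; $\boldsymbol x_{i,n}=\operatorname{prox}_{\gamma f}\big(\boldsymbol x_{i-1,n}-\gamma\boldsymbol H^\top(\boldsymbol H\boldsymbol x_{i-1,n}-\boldsymbol y)\big)$;
> &emsp; **end**
> &emsp; $\boldsymbol x_{n+1}=\boldsymbol x_n+\lambda_n(\boldsymbol x_{m,n}-\boldsymbol x_n)$;
> **end**

## § 1.1 General notation

Let $\beta_+>0$ be the largest eigenvalue of $\boldsymbol H^\top\boldsymbol H$ and let $\overline\gamma=2/\beta_+$. Set

$$\mathcal R_0=\operatorname{prox}_{\gamma f},\quad \boldsymbol W_0=\boldsymbol I_p-\gamma\boldsymbol H^\top\boldsymbol H,\quad b_0=\gamma\boldsymbol H^\top\boldsymbol y,\quad \mathcal A=\boldsymbol W_0\cdot+\,b_0,\quad \mathcal T_0=\mathcal R_0\circ\mathcal A.$$

Thus $\boldsymbol x_{i,n}=\mathcal T_0^i(\boldsymbol x_n)$. We write $\mathcal F$ for the set of fixed points of $\mathcal T_0^m$. The limits of the algorithm will be described by the following problem.

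**Problem 1.1.1** Find $\overline{\boldsymbol x}_1,\dots,\overline{\boldsymbol x}_m\in\mathbb R^p$ such that, with $\overline{\boldsymbol x}_0=\overline{\boldsymbol x}_m$,

$$(\forall i\in\{1,\dots,m\})\quad b_0\in\overline{\boldsymbol x}_i-\boldsymbol W_0\overline{\boldsymbol x}_{i-1}+\gamma\partial f(\overline{\boldsymbol x}_i).$$

Since $\boldsymbol z=\mathcal R_0(\boldsymbol x)$ is equivalent to $\boldsymbol x-\boldsymbol z\in\gamma\partial f(\boldsymbol z)$, we have

$$\boldsymbol z=\mathcal T_0(\boldsymbol x)\iff b_0\in\boldsymbol z-\boldsymbol W_0\boldsymbol x+\gamma\partial f(\boldsymbol z). \tag{1.2}$$

For $\alpha\in\,]0,1[$, an operator $\mathcal S\colon\mathbb R^p\to\mathbb R^p$ is *$\alpha$-averaged* if $\mathcal S=(1-\alpha)\boldsymbol I_p+\alpha\mathcal Q$ with $\mathcal Q$ nonexpansive. Such an operator is itself nonexpansive. It is *firmly nonexpansive* if $\alpha=\frac12$, that is, if $2\mathcal S-\boldsymbol I_p$ is nonexpansive. Expanding the square shows that this is equivalent to

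$$(\forall\boldsymbol x,\boldsymbol x'\in\mathbb R^p)\quad\|\mathcal S(\boldsymbol x)-\mathcal S(\boldsymbol x')\|^2\le\langle\mathcal S(\boldsymbol x)-\mathcal S(\boldsymbol x'),\boldsymbol x-\boldsymbol x'\rangle. \tag{1.3}$$

For $\mathcal S=\mathcal R_0$, inequality (1.3) holds by monotonicity of $\partial f$.

**Remark 1.1.2** For $\gamma<\overline\gamma$, the operator $\mathcal T_0$ is averaged and the analysis is classical; see [Condat et al., 2020, Section 2]. The difficulty lies at $\gamma=\overline\gamma$, where $\mathcal T_0$ need not be averaged. The proof in [PFBS] verifies a norm condition on products of weight matrices, through a case analysis of their extreme eigenvalues. It then invokes three results on multilayer networks [Combettes and Pesquet, 2018, Proposition 3.6, Theorems 3.8 and 4.7]. We use neither that condition nor those results.

## § 1.2 Preliminary results

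We need two textbook facts, whose proofs are included for completeness. The first is the elementary composition rule; see [Byrne, 2004] and [Combettes and Yamada, 2015, Remark 2.7(iii)].

**Proposition 1.2.1** *If $\mathcal S_1$ is $\alpha_1$-averaged and $\mathcal S_2$ is $\alpha_2$-averaged, then $\mathcal S_2\circ\mathcal S_1$ is $\alpha$-averaged, where $1-\alpha=(1-\alpha_1)(1-\alpha_2)$.*

*Proof.* Writing $\mathcal S_j=(1-\alpha_j)\boldsymbol I_p+\alpha_j\mathcal Q_j$ with $\mathcal Q_j$ nonexpansive, we get

$$\mathcal S_2\circ\mathcal S_1-(1-\alpha)\boldsymbol I_p=(1-\alpha_2)\alpha_1\mathcal Q_1+\alpha_2\,\mathcal Q_2\circ\mathcal S_1.$$

The right-hand side is Lipschitz with constant $(1-\alpha_2)\alpha_1+\alpha_2=\alpha$. □

The second is the Krasnosel'skiĭ–Mann theorem in finite dimension.

**Proposition 1.2.2** [Bauschke and Combettes, 2017, Proposition 5.16] *Let $\mathcal S\colon\mathbb R^p\to\mathbb R^p$ be $\alpha$-averaged and have a fixed point. Let $(\lambda_n)_{n\ge1}$ be a sequence in $]0,1/\alpha[$ with $\sum_n\lambda_n(1-\alpha\lambda_n)=+\infty$. Then every sequence satisfying $\boldsymbol x_{n+1}=\boldsymbol x_n+\lambda_n(\mathcal S(\boldsymbol x_n)-\boldsymbol x_n)$ converges to a fixed point of $\mathcal S$.*

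*Proof.* Write $\mathcal S=(1-\alpha)\boldsymbol I_p+\alpha\mathcal Q$ with $\mathcal Q$ nonexpansive, and set $\mu_n=\alpha\lambda_n\in\,]0,1[$. Then $\boldsymbol x_{n+1}=(1-\mu_n)\boldsymbol x_n+\mu_n\mathcal Q(\boldsymbol x_n)$, and $\mathcal S$ and $\mathcal Q$ have the same fixed points. For any such point $\boldsymbol z$,

$$\begin{aligned}\|\boldsymbol x_{n+1}-\boldsymbol z\|^2&=(1-\mu_n)\|\boldsymbol x_n-\boldsymbol z\|^2+\mu_n\|\mathcal Q(\boldsymbol x_n)-\boldsymbol z\|^2-\mu_n(1-\mu_n)\|\mathcal Q(\boldsymbol x_n)-\boldsymbol x_n\|^2\\&\le\|\boldsymbol x_n-\boldsymbol z\|^2-\mu_n(1-\mu_n)\|\mathcal Q(\boldsymbol x_n)-\boldsymbol x_n\|^2.\end{aligned}$$

Hence $(\boldsymbol x_n)$ is bounded. Summing over $n$ and using $\sum_n\mu_n(1-\mu_n)=+\infty$ gives $\liminf\|\mathcal Q(\boldsymbol x_n)-\boldsymbol x_n\|=0$. So a subsequence converges to a fixed point $\overline{\boldsymbol x}$. Taking $\boldsymbol z=\overline{\boldsymbol x}$ above shows that $\|\boldsymbol x_n-\overline{\boldsymbol x}\|$ is nonincreasing, and therefore tends to $0$. □

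## § 1.3 Constant stepsize

We group each proximity operator in an odd position of the iteration with the gradient steps on both sides of it.

**Proposition 1.3.1** *With the notation of Section 1.1,*

*(i) if $\gamma\le\overline\gamma$, then $\mathcal G=\mathcal A\circ\mathcal R_0\circ\mathcal A$ is firmly nonexpansive;*

*(ii) if $\gamma<\overline\gamma$, then $\mathcal A$ is $(\gamma/\overline\gamma)$-averaged.*

*Proof.* (i) The matrix $\boldsymbol W_0$ is symmetric with eigenvalues in $[1-\gamma\beta_+,1]\subset[-1,1]$, so $\|\boldsymbol W_0\|\le1$. Given $\boldsymbol x$ and $\boldsymbol x'$, set $\boldsymbol d=\mathcal R_0(\mathcal A(\boldsymbol x))-\mathcal R_0(\mathcal A(\boldsymbol x'))$, so that $\mathcal G(\boldsymbol x)-\mathcal G(\boldsymbol x')=\boldsymbol W_0\boldsymbol d$. Using in turn $\|\boldsymbol W_0\|\le1$, inequality (1.3) for $\mathcal R_0$, and the symmetry of $\boldsymbol W_0$, we obtain

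$$\|\boldsymbol W_0\boldsymbol d\|^2\le\|\boldsymbol d\|^2\le\langle\boldsymbol d,\boldsymbol W_0(\boldsymbol x-\boldsymbol x')\rangle=\langle\boldsymbol W_0\boldsymbol d,\boldsymbol x-\boldsymbol x'\rangle. \tag{1.4}$$

This is (1.3) for $\mathcal G$.

(ii) We have $\mathcal A=(1-\gamma/\overline\gamma)\boldsymbol I_p+(\gamma/\overline\gamma)\overline{\mathcal A}$, where $\overline{\mathcal A}$ is the gradient step of size $\overline\gamma$. This step is nonexpansive by the eigenvalue bound in (i). □

**Remark 1.3.2** Computation (1.4) is the standard proof that $L^*\circ\mathcal R\circ L$ is firmly nonexpansive when $\mathcal R$ is and $\|L\|\le1$ [Bauschke and Combettes, 2017, Corollary 4.13]. A version for proximity operators appears in [Combettes and Pesquet, 2018, Proposition 2.22(i)], and [Hasannasab et al., 2020] build averaged networks by composing blocks of this form. Our contribution is to observe that such blocks are already present in $\mathcal T_0^m$, because $\boldsymbol W_0$ is its own transpose. We know of no earlier use of this regrouping at the step $\overline\gamma$.

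The main theorem now follows.

**Theorem 1.3.3** [PFBS, Theorem 1.3.6] *Use the notation of Section 1.1, and suppose that either*

*(i) $m$ is odd and $\gamma<\overline\gamma$, or*

*(ii) $m$ is even and $\gamma\le\overline\gamma$.*

*Then $\mathcal T_0^m$ is $\alpha$-averaged for some $\alpha\in[\frac12,1[$. Fix any such $\alpha$, and suppose also that*

*(iii) problem (1.1) has a solution,*

*(iv) $\lambda_n\in\,]0,1/\alpha[$ for every $n$, and $\sum_n\lambda_n(1-\alpha\lambda_n)=+\infty$.*

*Then, in Algorithm 1, $(\boldsymbol x_n)$ converges to some $\overline{\boldsymbol x}_m\in\mathcal F$. For each $i\in\{1,\dots,m-1\}$, the sequence $(\boldsymbol x_{i,n})_n$ converges to $\overline{\boldsymbol x}_i=\mathcal T_0^i(\overline{\boldsymbol x}_m)$, and $(\overline{\boldsymbol x}_1,\dots,\overline{\boldsymbol x}_m)$ solves Problem 1.1.1.*

*Proof.* Since $\mathcal T_0^2=\mathcal R_0\circ(\mathcal A\circ\mathcal R_0\circ\mathcal A)=\mathcal R_0\circ\mathcal G$, we have

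$$\mathcal T_0^m=\begin{cases}(\mathcal R_0\circ\mathcal G)^{(m-1)/2}\circ\mathcal R_0\circ\mathcal A&\text{in case (i)},\\(\mathcal R_0\circ\mathcal G)^{m/2}&\text{in case (ii)}.\end{cases} \tag{1.5}$$

By Proposition 1.3.1, each product has $m$ firmly nonexpansive factors, and the extra factor $\mathcal A$ in case (i) is $(\gamma/\overline\gamma)$-averaged. By Proposition 1.2.1, $\mathcal T_0^m$ is averaged with constant $1-2^{-m}(1-\gamma/\overline\gamma)$ in case (i) and $1-2^{-m}$ in case (ii). Both constants lie in $[\frac12,1[$.

Now assume (iii) and (iv). A solution $\boldsymbol z$ of (1.1) satisfies $-\boldsymbol H^\top(\boldsymbol H\boldsymbol z-\boldsymbol y)\in\partial f(\boldsymbol z)$. By (1.2), $\mathcal T_0(\boldsymbol z)=\boldsymbol z$, so $\mathcal F\ne\varnothing$. Proposition 1.2.2 with $\mathcal S=\mathcal T_0^m$ gives $\boldsymbol x_n\to\overline{\boldsymbol x}_m\in\mathcal F$, and continuity gives $\boldsymbol x_{i,n}=\mathcal T_0^i(\boldsymbol x_n)\to\overline{\boldsymbol x}_i$. Finally, with $\overline{\boldsymbol x}_0=\overline{\boldsymbol x}_m$, we have $\overline{\boldsymbol x}_i=\mathcal T_0(\overline{\boldsymbol x}_{i-1})$ for every $i\in\{1,\dots,m\}$. By (1.2), these equations are the inclusions of Problem 1.1.1. □

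The next two remarks are not needed for the proof.

**Remark 1.3.4** The convergence statement holds for every valid $\alpha$, so it covers all the relaxation parameters allowed in [PFBS]. For even $m$ and $\gamma\le\overline\gamma$, factorization (1.5) also yields a smaller constant. A composition of $m$ firmly nonexpansive operators is $\frac m{m+1}$-averaged [Combettes and Yamada, 2015, Proposition 2.5], so one may take $\alpha=\frac m{m+1}$. At $\gamma=\overline\gamma$, the constants in [PFBS, Remark 1.3.5] are at least $1-2^{-m}$, which is strictly larger.

**Remark 1.3.5** Factorization (1.5) explains the role of parity: when $m$ is odd, one gradient step is left unpaired. The strict inequality in (i) is then needed in general. For $p=q=1$, $f=0$, $\boldsymbol H=1$, $\boldsymbol y=0$ and $\gamma=\overline\gamma=2$, every odd power of $\mathcal T_0$ equals $-\boldsymbol I_1$, which is not averaged.

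## Bibliography

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Second edition, Springer, 2017.

C. Byrne. A unified treatment of some iterative algorithms in signal processing and image reconstruction. *Inverse Problems*, 20(1):103–120, 2004.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. arXiv:1808.07526, 2018.

P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 425(1):55–70, 2015. arXiv:1407.5100.

L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi. Proximal splitting algorithms: a tour of recent advances, with new twists. arXiv:1912.00137, version of October 2020.

M. Hasannasab, J. Hertrich, S. Neumayer, G. Plonka, S. Setzer, and G. Steidl. Parseval proximal neural networks. *Journal of Fourier Analysis and Applications*, 26, 2020. arXiv:1912.10480.

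[PFBS] *Periodic Forward-Backward Solver.* Chapter 1 of an unsigned, undated manuscript.
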